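# WHEN ABDUCTION MUST BE LINEAR: *Sharp Source Thresholds for Deep Networks under Generic Exponential Tilts*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Representation transplants adapt to shifts in an unobserved confounder by assuming that a learned representation expresses its log odds linearly. We show that fitting enough source domains forces linear structure of this kind. We assume an $m$-state confounder, an arbitrary shared mechanism for a binary response, and confounder posteriors that differ across domains by generic exponential tilts along $d$ unknown features. The predictor is an arbitrary encoder into $\mathbb R^p$, followed by heads of any depth and width built from semialgebraic operations, exponentials and logarithms.

Suppose the predictor reproduces the response probabilities of $K\ge p+d+2m-1$ sources at an input where the confounder affects the response. Then one of finitely many affine probes on the heads' internal logits recovers the features exactly, and with them the shift in log odds between any two domains. The number of probes depends only on $m$, $d$ and the head architecture. One probe suffices for analytic models on a connected input space that fit on an open set. If the features, baseline posterior and mechanism have a joint density, $K\ge p+1$ sources suffice almost surely. Both thresholds are sharp.

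At the first threshold, the conclusion is Hölder-stable under approximate fit on compact sets, with nonexplicit constants. With more sources, analytic models and distinct responses across states, we also show that exactly fitted $m$-state mixture heads recover the true mechanism and certify linear abduction in unseen tilted targets. The proofs use the Ax–Schanuel theorem.

## 1 INTRODUCTION

An unobserved common cause of the input and the response can make the optimal prediction rule differ between populations that share a response mechanism. For a finite confounder $U$, the rule in domain $s$ is

$$P^s(y_1\mid\tilde x)=\sum_u \underbrace{P^s(u\mid \tilde x)}_{\text{abduction}}\ \underbrace{P(y_1\mid\tilde x,u)}_{\text{deduction}}. \tag{1}$$

Anonymous (2027) uses this factorization for domain adaptation; see also Jalaldoust & Bareinboim (2026). Their *representation transplants* are linear edits that move an input's representation from one domain to another. The construction assumes that the abduction log odds are linear in a pretrained representation, and it appeals to the linear representation hypothesis (Park et al., 2024) to motivate this.

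The confounder is never observed, so its log odds are not a training target. Why should a network represent them linearly? If a linear abduction model fits the sources, does it describe the true confounder?

**Motivating Example.** Many groups of interviewers pose moral questions to respondents whose attitudes $U$ are unrecorded. Each group has its own habit of matching features of a question to those attitudes. One network is trained to predict the answers in every group. Its encoder may distort the relevant features, mix them with the response mechanism, or store some groups' predictions directly. Deep heads can undo many such distortions, so good predictions appear to say little about the network's internal coordinates.

Exact linear identifiability results typically concern a layer that is read out linearly into the logits of an *observed* variable (Roeder et al., 2021; Lachapelle et al., 2023). The results of Liu et al. (2026) for latent posteriors and Nelson et al. (2026) for nonlinear heads are approximate. They need nearly deterministic latents and nearly isometric heads, respectively. A recent survey asks why linear structure appears in intermediate layers, and why only for some features (Lee et al., 2026).

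We answer the two questions above for domains that differ by generic exponential tilts. Let $v\in\mathbb R^d$ be the tilted features, $m$ the number of latent states and $p$ the representation dimension. Consider the inputs at which the confounder affects the response and the network fits all $K$ sources. Finitely many affine probes on the heads' internal logits recover $v$ under any of the following conditions (Corollary 3.3).

| Condition on the inputs | Sources needed | Recovery |
|---|---|---|
| None | $K\ge p+d+2m-1$ | at every such input |
| $v$ has a density | $K\ge p+2m$ | almost surely |
| $v$, baseline posterior and mechanism have a joint density | $K\ge p+1$ | almost surely |

No threshold can be lowered by one (Proposition 3.5), and none depends on the depth or width of the heads. The encoder need not be continuous or injective, and the heads need not resemble (1). Section 4 treats approximate fit. It also gives conditions under which the linearity assumption behind transplants follows from source fit.

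**Notation.** Sources are indexed by $s\in\{1,\dots,K\}$ and the target by $\star$. The raw input is $\tilde x$ and its learned representation is $x=\phi(\tilde x)\in\mathbb R^p$. The open probability simplex on $m$ states is $\Delta^\circ$. Throughout, $m\ge2$ and $p,d\ge1$, and "analytic" means real analytic.

## 2 ABDUCTION, DEDUCTION AND NETWORKS

The structural assumption concerns the populations only. It does not mention the learned representation.

**Assumption 2.1** (Tilted abduction and shared deduction)**.** *There are functions $v(\tilde x)\in\mathbb R^d$, $\rho(\tilde x)\in\Delta^\circ$ and $g(\tilde x)\in[0,1]^m$ such that, in every source or target domain,*

$$P^s(u\mid\tilde x)\propto\rho_u(\tilde x)\,e^{z_{su}},\qquad P^s(y_1\mid\tilde x,u)=g_u(\tilde x), \tag{2}$$

*where $z_{su}=a_{su}^\top v(\tilde x)+b_{su}$ for $u<m$, and $z_{sm}=0$.*

The features $v$, baseline posterior $\rho$ and mechanism $g$ are unknown and otherwise arbitrary. We call $\xi=(v,\rho,g)$ the *state* of an input. It ranges over a space of dimension

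$$q=d+2m-1 .$$

A state is *confounded* if the entries of $g$ are not all equal. The response probability in domain $s$ is

$$f_s(\xi)=\frac{\sum_u\rho_u\,g_u\,e^{z_{su}}}{\sum_u\rho_u\,e^{z_{su}}}. \tag{3}$$

The abduction log odds in domains $s$ and $t$ differ by $z_{tu}-z_{su}$, which is affine in $v$. A probe for $v$ therefore gives a probe for the shift between any two domains, including the target. When $\rho$ is constant, it gives probes for the log odds themselves.

**Illustrative example.** In domain $s$, let a latent vector $V$ given $U=u$ be Gaussian with mean $\mu_{su}$ and identity covariance. Let $\tilde X$ be an injective, possibly nonlinear, function of $V$. If all states have positive probability and the mechanism is shared, Assumption 2.1 holds with $v=V$, uniform $\rho$ and $a_{su}=\mu_{su}-\mu_{sm}$. The linear model of Anonymous (2027, Assumption 2.2) is another special case.

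Put $n=K(m-1)$ and stack the source tilts as $z=Av+b$, with $A\in\mathbb R^{n\times d}$.

**Definition 2.2** (Generic tilts)**.** *The matrix $A$ is* generic *if $\operatorname{rank}(WA)=\min(\iota,d)$ for every $W\in\mathbb Q^{\iota\times n}$ with linearly independent rows.*

Each of the countably many $W$ excludes a null set. Thus slopes drawn from any distribution with a density are almost surely generic, however small the differences between domains.

**Networks.** The encoder $\phi$ is an arbitrary function. Only the computation after it is restricted.

**Definition 2.3** (Heads and logits)**.** *An* architecture *with input $x\in\mathbb R^p$ and weight vector $\theta$ is a finite sequence of real-valued* nodes*. Each node is one of the following:*

- *a semialgebraic function of $\theta$, $x$ and earlier nodes;*
- *the exponential of an earlier node;*
- *the logarithm of an earlier node.*

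*The outputs $h_\theta(x)=(h_1,\dots,h_K)$ are $K$ designated nodes. The* logits *$\eta_\theta(x)$ are the arguments of all exponentials and the values of all logarithms.*

Semialgebraic nodes include affine layers, products, quotients, ReLU, normalization and top-$k$ routing. For sigmoid, tanh, SiLU and softmax units, including attention, the logits are constant multiples of the pre-activations. The tanh form of GELU is covered, with a logit that is cubic in the pre-activation. Its error-function form is allowed only in the encoder. Heads may share nodes and weights.

For given $A,b,\theta$, the *fit set* is

$$\mathcal F=\{(\xi,x):\ \xi\text{ is confounded, all nodes are defined at }x,\ h_\theta(x)=f(\xi)\}, \tag{4}$$

where $f=(f_1,\dots,f_K)$. An input is *fitted* if $(\xi(\tilde x),\phi(\tilde x))\in\mathcal F$. A network with zero excess cross-entropy in every source fits almost every confounded input on which all sources overlap.

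## 3 LINEAR ABDUCTION

The fit set is defined by $K$ equations in $p+q$ unknowns, so its expected dimension is

$$k_0=p+q-K .$$

A network that fits many sources on a rich set of inputs must exceed this dimension. We show that it can do so only by representing $v$ linearly.

### 3.1 EXCESS DIMENSION

**Lemma 3.1** (Excess dimension yields linear relations)**.** *Fix any $A,b,\theta$. Let $O$ be a connected open subset of a Euclidean space, and let $(\xi,x):O\to\mathcal F$ be an analytic map along which every node is analytic. Let $k$ be the maximal rank of its Jacobian. There are rational matrices $W$, with $\iota\ge0$ independent rows, and $R$ such that*

$$Wz-R\eta\ \text{ is constant on }O,\qquad \iota-\operatorname{rank}(WA)\ \ge\ k-k_0 . \tag{5}$$

*If $A$ is generic and $k>k_0$, then $v$ is an affine function of $\eta$ on $O$.*

The proof counts algebraically independent functions. Ax's theorem requires one of them for each exponent that is rationally independent of the others. Each fitted source removes one. An exponential or logarithmic node with a new logit can supply one, but it also raises Ax's requirement by one. Depth and width therefore cancel from the count, and the remaining deficit forces relations between the network's logits and the true tilts. Section A.2 gives the proof.

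The next theorem makes this uniform over the fit set and the weights. We say that a set has *dimension at most $k$* if it is covered by finitely many analytic images of open cubes of dimension at most $k$.

**Theorem 3.2** (Linear abduction)**.** *Fix $m$, $d$ and an architecture. There are an integer $J$ and a polynomial $Q(A)$, nonzero at every generic $A$, with the following property. If $Q(A)\neq0$, there are matrices $L_1,\dots,L_J$ such that, for all $b$ and $\theta$, some offsets $c_1,\dots,c_J$ satisfy*

$$\boxed{\,v\in\{L_j\,\eta_\theta(x)+c_j:\ j\le J\}\,}\qquad\text{for all }(\xi,x)\in\mathcal F\setminus\mathcal E . \tag{6}$$

*The exceptional set $\mathcal E$ has dimension at most $p+q-K$, and it is empty if $K\ge p+q$.*

The probes do not depend on the encoder, the input distribution or the functions $v,\rho,g$. Their linear parts do not depend on the weights either. For a given architecture, the excluded slopes lie in a single proper algebraic set. Section A.3 proves the theorem and the two corollaries below.

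### 3.2 THE NUMBER OF SOURCES

**Corollary 3.3** (Source thresholds)**.** *Under Assumption 2.1 with generic $A$, let $\phi$ be any encoder.*

*(a) If $K\ge p+d+2m-1$, then (6) holds at every fitted input.*

*(b) If $K\ge p+2m$ and $v(\tilde X)$ has a density, then (6) holds at almost every fitted input.*

*(c) If $K\ge p+1$ and $\xi(\tilde X)$ has a density, then (6) holds at almost every fitted input.*

Part (a) also applies to finite supports. There it is informative once $v$ takes sufficiently many values relative to the architecture.

**Corollary 3.4** (A single probe)**.** *Under Assumption 2.1 with generic $A$, let the inputs form a connected analytic manifold on which $\xi$, $\phi$ and all nodes are analytic. Suppose every input in some nonempty open set is fitted. Suppose also that either $K\ge p+q$, or $K\ge p+1$ and the Jacobian of $\xi$ has rank $q$ somewhere. Then there are $L$ and $c$ such that*

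$$v(\tilde x)=L\,\eta_\theta(\phi(\tilde x))+c\qquad\text{at every input}.$$

When all logits are affine in $x$, these probes act on the representation itself. For deeper heads they may combine several layers.

**Proposition 3.5** (Sharpness)**.** *Let $p\le K<p+q$ and let $A$ be generic. For almost every $b$, there are affine heads whose fit set contains a connected analytic manifold $M$ of dimension at least $p+q-K$ with the following property. Every polynomial in $x$ and the nodes equals $v$ only on a null subset of $M$. Each part of Corollary 3.3 fails with one fewer source.*

Section B gives the construction.

**Role of the hypotheses.** Some condition on $A$ is necessary. If $A$ has integer entries, the encoder $(e^{v_1},\dots,e^{v_d},\rho,g)$ fits any number of sources with rational heads, which have no logits.

Several probes can be necessary for an irregular encoder. Take $m=2$, $d=1$, $b=0$ and uniform $\rho$, and let the heads evaluate (3). Replacing $(v,g_1,g_2)$ by $(-v,g_2,g_1)$ whenever $v<0$ preserves all predictions and gives the logits $A|v|$.

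**Which features are linear.** The network that takes $x=\xi$ and evaluates (3) has logits $Av+b$. Thus the only quantities that every fitted network must express affinely in its logits are the affine functions of $v$, in the piecewise sense of (6). Variation across domains forces these quantities to be linear. It imposes no such requirement on the invariant mechanism $g$.

The output logits alone do not suffice. Suppose $v$ were affine in $(\operatorname{logit}f_s)_s$ on an open set of states. Analytic continuation to $g=(\frac12,\dots,\frac12)$ would then make $v$ constant. In case (c), the probes must therefore use logits inside the heads.

## 4 GUARANTEES FOR FITTED MODELS

**Approximate fit.** Training achieves small excess loss at best. The next result holds uniformly over bounded weights and bounded encoders, including networks that fit no input exactly.

**Theorem 4.1** (Stability)**.** *Under Assumption 2.1, let $A$ be generic and $K\ge p+q$. Fix compact semialgebraic sets $\Theta$ of weights, $\mathcal X_0$ of representations and $\mathcal S_0$ of confounded states. Suppose all nodes are defined and continuous on $\Theta\times\mathcal X_0$. There are $C,\gamma>0$, depending only on these sets, $A$, $b$ and the architecture, with the following property.*

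*Let $\mu$ be a distribution of inputs with $P^s_{\tilde X}\ge\kappa\mu$ for all sources, where $\kappa>0$, and with $(\xi,\phi)\in\mathcal S_0\times\mathcal X_0$ almost surely. If $\theta\in\Theta$ and the excess cross-entropies of $h_\theta\circ\phi$ sum over sources to at most $\kappa\epsilon$, then some offsets $c_j$ satisfy*

$$\mu\Big(\min_{j\le J}\big\|v-L_j\,\eta_\theta(\phi(\tilde X))-c_j\big\|\le C\epsilon^\gamma\Big)\ \ge\ 1-\sqrt\epsilon . \tag{7}$$

The matrices $L_j$ are those of Theorem 3.2. The proof is in Section A.4.

**Abduction–deduction heads.** Transplants are built from heads of the form

$$h_s(x)=\sum_{u=1}^m\hat\pi_{su}(x)\,\hat g_u(x),\qquad \hat\pi_s=\operatorname{softmax}\begin{pmatrix}\hat A_s^\top x+\hat b_s\\0\end{pmatrix},\qquad \hat g=\operatorname{sigmoid}(\hat D^\top x+\hat c). \tag{8}$$

A representation with many spare coordinates might support a factorization that fits the sources and has no causal meaning. Enough sources rule this out.

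**Theorem 4.2** (Source fit certifies the factorization)**.** *Under Assumption 2.1, let $A$ be generic, let the heads have the form (8), and let*

$$K\ge\bar K=m(p+q+m)+d .$$

*The part of $\mathcal F$ where $g$ has distinct entries splits into finitely many pieces, whose number is bounded in terms of $m,d,p,K$. On each piece, either $v$ is constant or, after one relabeling of the fitted states:*

*(i) $\hat g=g$;*

*(ii) $\hat\pi_s$ is the true posterior in (2) for all sources, with fewer than $\bar K$ exceptions;*

*(iii) in every domain satisfying (2), source or target, the true abduction log odds are affine in $x$.*

*Suppose further that $\xi$ and $\phi$ are analytic on a connected input manifold, $v$ is nonconstant, the functions $g_u$ are distinct, and a nonempty open set of inputs is fitted. Then (i)–(iii) hold on the whole input manifold, with one relabeling and one affine map per domain.*

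In the analytic case, (i) and (iii) are the linear abduction and deduction assumption of Anonymous (2027), with a constant coordinate appended to $x$. They hold for the true confounder, in the learned representation and in a target that was never observed. The optimal target rule then has the form (8) with the fitted $\hat g$, so only its gate is unknown. The proof is in Section A.5.

## 5 CONCLUSION

Under generic exponential tilts, fitting enough sources forces a network to express the shifts in a hidden confounder's log odds through finitely many affine probes. The sharp number of sources depends on the representation dimension and not on the size of the heads. For analytic models with abduction–deduction heads, a larger number of sources also certifies the linearity assumption used by transplants.

The results have limits. They do not show that training reaches a good fit, and they give no explicit bounds on $J$, $C$ or $\gamma$. They do not establish a transplant basis or closure of the supports. The thresholds also far exceed the number of sources in standard benchmarks. By Proposition 3.5, a guarantee of this kind with fewer sources needs further assumptions, such as an encoder pretrained on many domains.

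## AI USE STATEMENT

This manuscript, including its proofs, was produced by a language model. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Abduction–deduction entanglement: Domain adaptation via representation transplants. Under review at *ICLR*, 2027.

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Charles Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

Marc Henry, Yuichi Kitamura, and Bernard Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5(1):123–144, 2014.

Kasra Jalaldoust and Elias Bareinboim. Abduction-deduction entanglement: Domain generalization via representation transplants. *arXiv:2605.25156*, 2026.

Wenxin Jiang and Martin A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 12(9):1253–1258, 1999.

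Ilyes Khemakhem, Diederik P. Kingma, Ricardo P. Monti, and Aapo Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Jonathan Kirby and Boris Zilber. The uniform Schanuel conjecture over the real numbers. *Bulletin of the London Mathematical Society*, 38(4):568–570, 2006.

Sébastien Lachapelle et al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. In *ICML*, 2023.

Sewoong Lee, Marc E. Canby, Ikhyun Cho, and Julia Hockenmaier. A survey on the linear representation hypothesis. *arXiv:2609.22695*, 2026.

Yuhang Liu et al. I predict therefore I am: Is next token prediction enough to learn human-interpretable concepts from data? In *ICLR*, 2026.

Wang Miao, Zhi Geng, and Eric J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.

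Walter Nelson, Marco Fumero, Theofanis Karaletsos, and Francesco Locatello. Statistical and structural identifiability in representation learning. *arXiv:2603.11970*, 2026.

Kiho Park, Yo Joong Choe, and Victor Veitch. The linear representation hypothesis and the geometry of large language models. In *ICML*, 2024.

Zahra Rahiminasab, Reza Soumi, Arto Klami, and Samuel Kaski. Point-identification of a robust predictor under latent shift with imperfect proxies. *arXiv:2603.15158*, 2026.

Robert H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, 101(4):743–759, 1979.

Geoffrey Roeder, Luke Metz, and Diederik P. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

Pantelis Vafidis, Aman Bhargava, and Antonio Rangel. Disentangling representations through multi-task learning. In *ICLR*, 2025.

Lou van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS*, 15(2):189–193, 1986.

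Lou van den Dries and Chris Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

Boris Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65(1):27–44, 2002.

## A PROOFS OF THE MAIN RESULTS

### A.1 TOOLS

The analytic functions on a connected open set $O$ form an integral domain. All fields below lie in its fraction field. Transcendence degrees are over $\mathbb R$ unless a subscript indicates otherwise.

**Fact A.1** (Ax, 1971, Theorem 3)**.** *Let $w_1,\dots,w_j$ be analytic on $O$ and linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}\mathbb R(w,e^w)\ge j+\operatorname{rank}(Dw),$$

*where the rank is the maximal rank of the Jacobian.*

We use the following consequence. If $\psi$ is an analytic tuple with Jacobian rank $k$, then

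$$\operatorname{trdeg}\mathbb R(\psi,w,e^w)\ge j+k . \tag{9}$$

To see this, differentiate a minimal polynomial. The gradient of a function algebraic over a field lies in the span of the gradients of that field's generators. Adjoining the coordinates of $\psi$ one at a time enlarges this span at least $k-\operatorname{rank}(Dw)$ times, and each such step is transcendental.

**Fact A.2** (Semialgebraic nodes)**.** *If analytic functions on $O$ satisfy $w_0=\psi(w_1,\dots,w_j)$ with $\psi$ semialgebraic, then $w_0$ is algebraic over $\mathbb R(w_1,\dots,w_j)$.*

*Proof.* The transcendence degree of an analytic tuple is the dimension of the Zariski closure of its image. Let $Y$ be this closure for $(w_1,\dots,w_j)$. The image of $(w_1,\dots,w_j,w_0)$ lies in the graph of $\psi$ over $Y$, a semialgebraic set of dimension at most $\dim Y$. Taking its Zariski closure preserves its dimension (Bochnak et al., 1998, Section 2.8). □

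**Fact A.3** (Analytic cells; van den Dries & Miller, 1994)**.** *A subset of $\mathbb R^a\times\mathbb R^{a'}$ definable from semialgebraic sets and $\exp$ is a finite disjoint union of analytic cells. The projection $B$ of a cell to $\mathbb R^a$ is analytically diffeomorphic to an open cube or is a point. The cell is analytically diffeomorphic to $B\times(0,1)^k$ for some $k\ge0$, by a map that preserves the projection to $B$.*

**Fact A.4** (Polynomial boundedness; van den Dries, 1986)**.** *Let $\omega:(0,\infty)\to[0,\infty)$ be first-order definable from semialgebraic sets and analytic functions restricted to compact boxes. If $\omega(t)\to0$ as $t\downarrow0$, then $\omega(t)=O(t^\gamma)$ near zero for some $\gamma>0$.*

### A.2 EXCESS DIMENSION

*Proof of Lemma 3.1.* Let $H$ be the $\mathbb Q$-span of the logits and the real constants, viewed as functions on $O$, and put $\nu=\dim_{\mathbb Q}(H/\mathbb R)$. Let the $\iota$ rows of $W$ be a basis of

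$$\{\beta\in\mathbb Q^n:\ \beta^\top z\in H\}.$$

By construction, $Wz-R\eta$ is constant for some rational $R$. Let $F$ be the field generated over $\mathbb R$ by $x$ and all nodes. We bound the transcendence degree of $F(\xi,e^z)$ from both sides.

*The network.* Start from $\mathbb R(x)$ and adjoin the nodes in order. A semialgebraic node adds nothing, by Fact A.2. An exponential or logarithmic node adds at most one.

Suppose the logit $\eta_i$ of such a node is a rational combination of earlier logits plus a constant. The preceding field contains every earlier logit and its exponential. It therefore contains $\eta_i$ and a positive integer power of $e^{\eta_i}$, so this node adds nothing. Exactly $\nu$ logits are not of this form. Hence

$$\operatorname{trdeg}F\le p+\nu .$$

*The state.* Put $d'=\operatorname{trdeg}_F F(v)$. The entries of $WAv$ lie in $F$, so

$$d'\le d-\operatorname{rank}(WA). \tag{10}$$

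Adjoining $\rho$ and $g$ adds at most $2m-1$.

*The tilts.* Fitting source $s$ means that

$$\sum_{u<m}\rho_u(g_u-h_s)\,e^{z_{su}}+\rho_m(g_m-h_s)=0 .$$

The coefficients lie in $F(\xi)$. If all coefficients with $u<m$ vanished identically, so would the last. All entries of $g$ would then equal $h_s$, which (4) excludes. Thus one exponential of each source lies in the field generated over $F(\xi)$ by its other $m-2$ exponentials. Adjoining $e^z$ adds at most $n-K$, and

$$\operatorname{trdeg}F(\xi,e^z)\le p+\nu+d'+(2m-1)+n-K. \tag{11}$$

*The lower bound.* Modulo constants, the entries of $\eta$ and $z$ span a rational space of dimension $\nu+n-\iota$. Choose a basis from among these entries. The basis and its exponentials lie in $F(\xi,e^z)$. Applying (9) with $\psi=(\xi,x)$ gives

$$\operatorname{trdeg}F(\xi,e^z)\ge \nu+n-\iota+k. \tag{12}$$

Comparing (11) and (12) yields

$$\iota\ \ge\ k-k_0+d-d'. \tag{13}$$

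Together with (10), this proves (5).

If $k>k_0$, then $\operatorname{rank}(WA)<\iota$. For generic $A$ this rank equals $\min(\iota,d)$, so it equals $d$. The pseudoinverse $(WA)^+$ is then a left inverse, and $v-(WA)^+R\eta$ is constant. □

### A.3 LINEAR ABDUCTION

*Proof of Theorem 3.2.* Write $\tau=(A,b,\theta)$. Consider the set of tuples $(\tau,\xi,x,\text{node values})$ for which $(\xi,x)$ lies in the fit set of $\tau$. This set is definable. Decompose it by Fact A.3, with $\tau$ as the base coordinate, and let $J$ be the number of cells.

Fix a cell $B\times(0,1)^k$. On each fiber, $\xi$, $x$ and all nodes are analytic. The map to $(\xi,x)$ is injective on the fiber because $\theta$ and $x$ determine the nodes. Its maximal rank is therefore $k$. There are three cases.

If $k=0$, each fiber is a point. The probe with $L=0$ and $c$ equal to the value of $v$ at that point is correct.

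If $1\le k\le k_0$, put the image of the fiber in $\mathcal E$. This case cannot occur when $K\ge p+q$.

In the remaining case, $k\ge1$ and $k>k_0$. For each $\tau\in B$, Lemma 3.1 supplies a rational pair $(W,R)$ such that

$$Wz-R\eta\ \text{ is constant on the fiber},\qquad \operatorname{rank}(WA)<\iota . \tag{14}$$

We claim that one pair works on all of $B$. This is immediate if $B$ is a point. Otherwise, since there are countably many pairs, one works on a subset of $B$ of positive measure. Both conditions in (14) state that analytic functions vanish: the fiber derivatives of $Wz-R\eta$, and the $\iota\times\iota$ minors of $WA$, if there are any. The cell is connected, so these functions vanish identically. This proves the claim.

For this pair, let $Q_W(A)$ be the sum of squares of the minors of $WA$ of order $\min(\iota,d)$. It is nonzero at every generic $A$. If $\tau\in B$ and $Q_W(A)\ne0$, then (14) forces $\operatorname{rank}(WA)=d$. With $L=(WA)^+R$, the function $v-L\eta$ is constant on the fiber. The matrix $L$ depends only on $A$ and the cell.

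Let $Q$ be the product of the finitely many $Q_W$. Cells that contribute no probe at a given $\tau$ receive arbitrary offsets, with $L=0$ where no matrix has been defined. □

*Proof of Corollary 3.3.* In (a), $\mathcal E$ is empty. In (b), its dimension is at most $d-1$, so its projection to the $v$ coordinates is null. In (c), its dimension is at most $q-1$, so its projection to the state space is null. □

*Proof of Corollary 3.4.* The Jacobian of $(\xi,\phi)$ attains its maximal rank $k$ on a dense set. If $k=0$, then $v$ is constant and the claim holds. Otherwise, either hypothesis gives $k>k_0$. Apply Lemma 3.1 on a coordinate ball of fitted inputs. The resulting identity is analytic, so it extends to the connected input manifold. □

### A.4 STABILITY

*Proof of Theorem 4.1.* For $t>0$, define

$$\omega(t)=\sup_{\theta\in\Theta}\ \inf_{c_1,\dots,c_J}\ \sup_{\substack{(\xi,x)\in\mathcal S_0\times\mathcal X_0\\ \|h_\theta(x)-f(\xi)\|\le t}}\ \min_{j\le J}\|v-L_j\eta_\theta(x)-c_j\|,$$

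where an empty supremum is zero. This function is bounded. By compactness and continuity, every exponential is evaluated on a compact interval, and every logarithm on a compact subinterval of $(0,\infty)$. Hence $\omega$ is definable in the sense of Fact A.4.

Suppose $\omega(t_i)>\delta>0$ along a sequence $t_i\downarrow0$. Choose $\theta_i$ at which the infimum exceeds $\delta$, and pass to a subsequence with $\theta_i\to\theta$. Take the offsets that Theorem 3.2 gives for $\theta$. For these offsets, there are $(\xi_i,x_i)$ whose fit error at $\theta_i$ is at most $t_i$ and whose probe error exceeds $\delta$. A limit point lies in the fit set of $\theta$ and has probe error at least $\delta$. This contradicts (6), since $\mathcal E$ is empty.

Thus $\omega(t)\to0$. Fact A.4 and boundedness give $C,\gamma>0$ with $\omega(t)<Ct^{4\gamma}$ for all $t>0$.

Pinsker's inequality and $P^s_{\tilde X}\ge\kappa\mu$ give $\mathbb E_\mu\|h_\theta\circ\phi-f\circ\xi\|^2\le\epsilon/2$. If $\epsilon=0$, apply Theorem 3.2. Otherwise, by Markov's inequality, the fit error exceeds $\epsilon^{1/4}$ with probability at most $\sqrt\epsilon$. Taking $t=\epsilon^{1/4}$ proves (7). □

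### A.5 ABDUCTION–DEDUCTION HEADS

The Newton polytope of a Laurent polynomial is the convex hull of its exponents. The Newton polytope of a product is the Minkowski sum of those of its factors.

**Lemma A.5** (Lowest terms)**.** *In a Laurent polynomial ring $\mathcal R$ over a field, let $Z$ have exactly $m\ge2$ terms, with affinely independent exponents. Let $N$ be a linear combination of the same monomials that is not a scalar multiple of $Z$. If $Z\mid NG$ for some $G\in\mathcal R$, then $Z\mid G$.*

*Proof.* Divide $Z$ and $N$ by one monomial of $Z$. The other $m-1$ monomials become independent variables of a Laurent subring $\mathcal R_0$. In these variables $Z$ has degree one and is not a monomial, so it is prime in $\mathcal R_0$. It does not divide $N$ there, because comparing Newton polytopes would make the quotient a scalar.

The ring $\mathcal R$ is a free $\mathcal R_0$-module, with one basis monomial for each coset of the exponent lattice of $\mathcal R_0$. Expand $G$ in this basis. For each coefficient $G_i$ we have $Z\mid NG_i$ in $\mathcal R_0$, and hence $Z\mid G_i$. □

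*Proof of Theorem 4.2.* Decompose as in Section A.3, adding the condition that $g$ has distinct entries. The pieces are the fibers of the cells. Fix a piece on which $v$ is nonconstant and parametrize it by a cube $O$. Write $\hat z_{su}$ for the fitted gate logits, with $\hat z_{sm}=0$. The field

$$F=\mathbb R(\xi,x,\hat g)$$

has transcendence degree at most $T=p+q+m$. It contains all entries of $z$ and $\hat z$.

*Step 1: set aside a few sources.* Let $V_s$ be the $\mathbb Q$-span of the real constants and the entries of $z_s$ and $\hat z_s$. For a sum $V$ of such spaces, or for $V=\mathbb R$, define

$$\delta(V)=\dim_{\mathbb Q}(V/\mathbb R)-\operatorname{trdeg}_F F(e^V),$$

where $e^V=\{e^w:w\in V\}$. Fact A.1 gives $\delta(V)\le T$.

Start from $V=\mathbb R$, where $\delta=0$. As long as adding some $V_s$ strictly increases $\delta$, add it. This process stops after using a set $I$ of at most $T$ sources. The final space satisfies

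$$\delta(V+V_s)\le\delta(V)\qquad\text{for every }s. \tag{15}$$

Call a source *good* if $z_{s1},\dots,z_{s,m-1}$ are linearly independent over $\mathbb Q$ modulo $V$. To count the other sources, consider

$$E=\{\beta\in\mathbb Q^n:\beta^\top z\in V\}.$$

The kernel of the map $E\to V/\mathbb R$ has dimension at most $d-1$. Otherwise, genericity would make $v$ constant. Hence

$$\dim E\le d-1+2(m-1)|I| .$$

The space $E$ contains the whole coordinate block of each source in $I$. It also contains a nonzero vector in the block of every other source that is not good. The number of sources that are not good is therefore at most

$$|I|+(m-1)|I|+d-1\le mT+d-1<\bar K .$$

In particular, a good source exists.

*Step 2: compare terms in a good source.* Fix a good $s$ and put $F_1=F(e^V)$. Write $V+V_s=V\oplus V^\circ$, where $V^\circ$ contains every $z_{su}$. Choose a full lattice in $V^\circ$ containing the $V^\circ$-components of all $z_{su}$ and $\hat z_{su}$. By (15), the exponentials of a lattice basis are algebraically independent over $F_1$. With their inverses, they generate a Laurent polynomial ring $\mathcal R$ over $F_1$. This ring contains

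$$Z=\sum_u\rho_ue^{z_{su}},\qquad N=\sum_u\rho_ug_ue^{z_{su}},\qquad \hat Z=\sum_ue^{\hat z_{su}},\qquad \hat N=\sum_u\hat g_ue^{\hat z_{su}}.$$

Each displayed summand is a scalar times a monomial. Source fit states that $N\hat Z=\hat NZ$.

Since $s$ is good, $Z$ has $m$ affinely independent exponents. Since the $g_u$ differ, $N$ is not a scalar multiple of $Z$. Lemma A.5 gives $Z\mid\hat Z$. The function $\hat Z$ is positive, hence nonzero, so its Newton polytope has dimension at least $m-1$. Its $m$ exponents must then be affinely independent as well.

Also, $\hat N$ is not a scalar multiple of $\hat Z$, because $\hat N/\hat Z=N/Z$. A second application of Lemma A.5 gives $\hat Z\mid Z$.

Thus $\hat Z=\zeta Z$ and $\hat N=\zeta N$ for a unit $\zeta$ of $\mathcal R$, which is a single term. Matching monomials gives a permutation $\sigma$ with

$$e^{\hat z_{s\sigma(u)}}=\zeta\rho_ue^{z_{su}},\qquad \hat g_{\sigma(u)}=g_u . \tag{16}$$

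The $g_u$ are distinct, so the second identity determines $\sigma$ independently of $s$. This proves (i). Normalizing the first identity proves (ii).

*Step 3: pass to every domain.* We have $K\ge p+q$ and $v$ is nonconstant, so Lemma 3.1 makes $v$ affine in the logits. For the heads (8), all logits are affine in $x$. For a good source, (16) gives

$$\log(\rho_u/\rho_m)=\hat z_{s\sigma(u)}-\hat z_{s\sigma(m)}-z_{su},$$

which is also affine in $x$. The log odds in any domain $t$ equal $\log(\rho_u/\rho_m)+a_{tu}^\top v+b_{tu}$. This proves (iii).

For the last assertion, take $O$ to be a coordinate ball of fitted inputs on which the entries of $g$ are distinct. Such a ball exists by analyticity, and $v$ is nonconstant on it. Steps 1–3 apply unchanged, and their identities extend to the connected input manifold. □

## B AN EXAMPLE ATTAINING THE THRESHOLDS

*Proof of Proposition 3.5.* Put $j=K-p$, so that $0\le j<q$. Use $\log(\rho_u/\rho_m)$, $u<m$, as coordinates for $\rho$. If $\pi$ is the posterior in source $s$, the partial derivatives of $f_s$ with respect to $(g,\rho)$ are

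$$\pi_u\quad(u\le m),\qquad \pi_u(g_u-g^\top\pi)\quad(u<m). \tag{17}$$

At a confounded state, these $2m-1$ functions of $\pi\in\Delta^\circ$ are linearly independent. Indeed, consider a vanishing combination with coefficients $\beta_u$ on the second group, and set $\beta_m=0$. Then $(\beta^\top\pi)(g^\top\pi)$ is affine on the simplex. The second factor is nonconstant, so the first is constant. This forces $\beta=0$, and the remaining coefficients then vanish too.

Fix an interior confounded state $\xi_0$. At this state, the intercepts move the source posteriors freely and independently. The Jacobian of $\Phi=(f_1,\dots,f_j)$ with respect to $(g,\rho)$ therefore has rank $\min(j,2m-1)$ for some $b$. By analyticity, it has this rank for almost every $b$. Fix such a $b$. Move $\xi_0$ slightly so that, in addition, the full Jacobian of $\Phi$ has locally constant rank.

Near $\xi_0$, the level set of $\Phi$ is a connected analytic manifold $M_0$ of dimension at least $q-j=k_0$. Its tangent vectors with $dv=0$ form a space of dimension $\max(2m-1-j,0)<q-j$. Thus $v$ is nonconstant on $M_0$.

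Let the first $j$ heads be the constants $f_s(\xi_0)$, and let the other $p$ heads return the coordinates of $x$. The fit set contains

$$M=\{(\xi,x):\ \xi\in M_0,\ x=(f_{j+1}(\xi),\dots,f_K(\xi))\}.$$

Suppose a polynomial in $x$ and the nodes equals $v$ on a subset of $M$ of positive measure. It then equals $v$ on all of $M$. In the proof of Lemma 3.1 this gives $d'=0$, so (13) gives $\iota\ge d$. This network has no logits, so $WAv$ is constant. Genericity makes $v$ constant, a contradiction.

Finally, take the inputs to be the points of $M$, drawn with a density, and let the encoder return $x$. Every finite list of probes fails almost surely. For $K=p+q-1$, this shows that the threshold in (a) is sharp. For $K=p+2m-1$, the Jacobian in $(g,\rho)$ is invertible, so $v$ gives local coordinates on $M$ and has a density. This shows sharpness in (b). For $K=p$, the set $M_0$ is open and $\xi$ has a density, which shows sharpness in (c). □

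## C RELATED WORK

**Linear identifiability.** Khemakhem et al. (2020) identify latent variables whose exponential-family parameters vary with an observed auxiliary variable. Assumption 2.1 borrows this form of variation, but the tilted variable $U$ is hidden and acts through an unknown mechanism. Roeder et al. (2021) and Lachapelle et al. (2023) identify a representation up to linear maps from sufficiently diverse linear readouts. In Theorem 3.2 the readouts can be deep and nonlinear, and the recovered features need not be affine in the output logits.

**The linear representation hypothesis.** Park et al. (2024) formalize the hypothesis. Vafidis et al. (2025) derive approximate linear decoding from the readout of optimal classifiers with affine decision boundaries. Liu et al. (2026) relate final-layer representations to latent log posteriors when the latents are nearly determined by the observations. Nelson et al. (2026) treat intermediate layers, with an error bound governed by the head's distance from an isometry. Our conclusion is exact without these conditions. It requires generic tilts and, for deep heads, does not locate the features in a single layer.

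**Hidden confounders and mixtures.** The abduction–deduction formulation and the heads (8) come from Anonymous (2027). Miao et al. (2018) and Rahiminasab et al. (2026) obtain identification from proxies. Henry et al. (2014) characterize partial identification when mixture weights vary and components do not. Jiang & Tanner (1999) study parametric mixtures of experts on observed covariates. Theorem 4.2 uses no proxies and allows the covariates of the fitted mixture to be learned.

**Functional transcendence.** Fact A.1 is due to Ax (1971). The principle that algebraic relations among elementary functions reflect rational relations among their exponents also underlies the structure theorem of Risch (1979). Zilber (2002) uses Ax's theorem to explain intersections of excess dimension, and the function $\delta$ in Section A.5 is a variant of the predimensions used in that literature. The passage from countably many rational relations to finitely many, through analytic cells, follows Kirby & Zilber (2006). Fefferman (1994) recovers generic tanh networks from their input–output maps by analytic methods. Here the input to the heads is itself unknown, and the network may have a different architecture from the model that generates the data.
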